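# Residual Products: A Short Proof of Asymptotic Normality for Causal Mediation Analysis with Learned Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural direct and indirect effects are identified by one regression nested inside another, and the large-sample theory of their estimators usually follows this nesting. Bo, Mukherjee and Ghassami (2026) showed that MediEncoder, a cross-fitted estimator built on learned representations of latent covariates and mediators, is asymptotically normal with the efficient variance of the latent model. We give a short proof of their theorem that removes the nesting. Each of the two regressions uses its response in only one treatment arm, and we fill in the other arm with the true regression function. The fitted score then equals a term containing no fitted quantity plus two products of a treatment residual and a response residual. One elementary second-moment inequality, applied to each product, gives the theorem. It also gives a finite-sample remainder bound and a weaker rate condition.

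***Keywords:*** Causal Inference; Mediation Analysis; Cross-Fitting; Factor Models; Influence Functions

## 1 Introduction

Mediation analysis asks how much of the effect of a treatment is transmitted by intermediate variables (Pearl, 2001; Imai et al., 2010). In many biomedical studies the mediators and confounders are latent, and the analyst sees only noisy, high-dimensional measurements of them. Bo, Mukherjee and Ghassami (2026), henceforth BMG, learn representations of the latent factors and insert them into the efficient score of Tchetgen Tchetgen and Shpitser (2012). Their main result, Theorem 4.3, gives conditions under which this estimator has the same normal limit as an efficient estimator that observes the factors.

Existing proofs of such results work through the nested structure of the score. BMG expand the error into five remainders, split two of them again, and bound the seven resulting terms with the help of a lemma comparing empirical and population norms. For observed covariates and mediators, Farbmacher et al. (2022) check the conditions of a general theorem by computing Gateaux derivatives. The shortest route we know uses the recursive Riesz representers and mixed-bias identity of Chernozhukov et al. (2026). It requires balancing equations linking the two stages, a bias identity that couples the stages, and a mean-square bound on the fitted score. Appendix A compares these arguments with ours.

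Our proof treats the two stages as two copies of the same one-stage problem. A pointwise identity, checked by setting the treatment to 0 and then to 1, writes the score in terms of two residual products. Each product involves only one of the fitted regressions. The identity extends a familiar formula for augmented inverse probability weighting (Lunceford and Davidian, 2004).

This paper makes three contributions. **(i)** We give the residual-product form of the mediation score (Section 3). **(ii)** We use it to prove the theorem of BMG under their model, moment conditions and rates (Appendices B and C). The remainder is controlled using only iterated expectation and the Cauchy–Schwarz and Markov inequalities. **(iii)** We obtain a finite-sample bound, which shows that one of the products in their rate condition can be omitted (Proposition 4.6).

## 2 Model Description

We use the model of BMG. A unit has a treatment $A\in\{0,1\}$, an outcome $Y\in\mathbb R$, and latent covariate and mediator factors $\boldsymbol f=(\boldsymbol f_X,\boldsymbol f_M)$. The factors are seen through the measurements
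$$
X=\phi_X(\boldsymbol f_X)+\boldsymbol u_X,\qquad M=\phi_M(\boldsymbol f_M)+\boldsymbol u_M,
$$
where $\boldsymbol u_X$ and $\boldsymbol u_M$ are idiosyncratic errors. The data are $n$ independent copies of $(X,A,M,Y)$. The law of $O=(Y,A,\boldsymbol f)$ is fixed, while the measurements and their dimensions may vary with $n$.

In the causal graph of this model (Figure 1 of BMG), $X$ has the single parent $\boldsymbol f_X$, $M$ has the single parent $\boldsymbol f_M$, and neither has children. We need only two consequences of the graph:
$$
X\perp\!\!\!\perp (A,\boldsymbol f_M)\mid \boldsymbol f_X,\qquad (X,M)\perp\!\!\!\perp (A,Y)\mid \boldsymbol f. \tag{2.1}
$$

Write $\boldsymbol f_M^{(a)}$ and $Y^{(a,v)}$ for the potential mediator and outcome. The target is $\theta_0=\mathbb E[Y^{(1,\boldsymbol f_M^{(0)})}]$. The following assumptions are imposed for all $a,a'\in\{0,1\}$ and all mediator values $v$.

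**Assumption 2.1 (Consistency).** On $\{A=a\}$ we have $\boldsymbol f_M=\boldsymbol f_M^{(a)}$, and on $\{A=a,\boldsymbol f_M=v\}$ we have $Y=Y^{(a,v)}$.

**Assumption 2.2 (Positivity).** Both treatment levels have positive probability given $\boldsymbol f_X$, and $\boldsymbol f_M$ has a positive density given $(A,\boldsymbol f_X)$.

**Assumption 2.3 (Sequential exchangeability).** Given $\boldsymbol f_X$, the pair $(Y^{(a,v)},\boldsymbol f_M^{(a)})$ is independent of $A$, and $Y^{(a,v)}$ is independent of $\boldsymbol f_M^{(a')}$.

The set of nuisance functions is $\Xi=\{\pi_1,\rho,\mu_1,\mu_{10}\}$, where
$$
\begin{aligned}
\pi_1(\boldsymbol f_X)&=\mathbb E[A\mid \boldsymbol f_X], & \mu_1(\boldsymbol f)&=\mathbb E[Y\mid A=1,\boldsymbol f],\\
\rho(\boldsymbol f)&=\mathbb E[A\mid \boldsymbol f], & \mu_{10}(\boldsymbol f_X)&=\mathbb E[\mu_1(\boldsymbol f)\mid A=0,\boldsymbol f_X].
\end{aligned}
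$$
Assumptions 2.1–2.3 enter only through the mediation formula $\theta_0=\mathbb E[\mu_{10}(\boldsymbol f_X)]$ (Pearl, 2001; Imai et al., 2010). With arguments suppressed, the score is
$$
\varphi=\mu_{10}+\frac{1-A}{1-\pi_1}(\mu_1-\mu_{10})+\frac{A(1-\rho)}{\rho(1-\pi_1)}(Y-\mu_1). \tag{2.2}
$$
BMG write the last weight as $A\pi_2/\pi_1$, where $\pi_2=\frac{1-\rho}{\rho}\frac{\pi_1}{1-\pi_1}$, and they estimate $\pi_2$ by this same formula. The two forms therefore agree for both true and fitted nuisances.

By Theorem 1 of Tchetgen Tchetgen and Shpitser (2012), $\varphi-\theta_0$ is the efficient influence function in the nonparametric model for $O$. The efficient variance is thus $\sigma^2_{\rm eff}=\operatorname{Var}(\varphi)$, which is finite throughout, as in BMG. This citation serves only to name the limiting variance, and Appendix D rederives it.

## 3 Proposed Method: Residual Products

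**Cross-fitted estimation.** Partition the sample into four evaluation folds $\mathcal I_1,\dots,\mathcal I_4$ of nearly equal sizes $n_1,\dots,n_4$. Let $\mathcal D_k$ denote the data outside $\mathcal I_k$. From $\mathcal D_k$, MediEncoder fits encoders $\hat g_X,\hat g_M$ and nuisance functions $\hat\pi_1,\hat\rho,\hat\mu_1,\hat\mu_{10}$. How they are fitted plays no role here. (BMG redraw the partition if a tuning subset has no treated unit. This event has vanishing probability, so we treat the partition as fixed.)

Put $\hat{\boldsymbol f}=(\hat{\boldsymbol f}_X,\hat{\boldsymbol f}_M)=(\hat g_X(X),\hat g_M(M))$. Let $\hat\varphi^{(k)}$ be (2.2) with $\hat\pi_1(\hat{\boldsymbol f}_X)$, $\hat\rho(\hat{\boldsymbol f})$, $\hat\mu_1(\hat{\boldsymbol f})$ and $\hat\mu_{10}(\hat{\boldsymbol f}_X)$ in place of the true nuisances. The estimator is
$$
\hat\theta_0^{\rm IF}=\frac1n\sum_{k=1}^4\sum_{i\in\mathcal I_k}\hat\varphi_i^{(k)}.
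$$
We usually omit $k$. When arguments are suppressed, true nuisances are evaluated at the true factors and fitted nuisances at the learned ones.

**Completing the responses.** The function $\mu_{10}$ is the regression of $\mu_1$ among the controls, and $\mu_1$ is the regression of $Y$ among the treated. We extend each response to the other arm by setting it equal to its own regression function there. This gives the variables $Z_1$ and $Z_2$ below.

| $j$ | Covariates $W_j$ | Propensity $p_j$ | Regression $m_j$ | Response $Z_j$ | Multiplier $c_j$ |
|---|---|---|---|---|---|
| 1 | $(\boldsymbol f_X,X)$ | $\pi_1$ | $\mu_{10}$ | $(1-A)\mu_1+A\mu_{10}$ | $1/(1-\pi_1)$ |
| 2 | $(\boldsymbol f,X,M)$ | $\rho$ | $\mu_1$ | $(1-A)\mu_1+AY$ | $-1/\{\rho(1-\pi_1)\}$ |

Let $U_j=c_j(A-p_j)$. Define $\hat p_j,\hat m_j,\hat c_j,\hat U_j$ in the same way from the fitted nuisances, but *keep the true nuisances in $Z_j$*. The identity behind the proof, verified in Appendix B, is
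$$
\boxed{\ \hat\varphi=Z_1+\hat U_1(\hat m_1-Z_1)+\hat U_2(\hat m_2-Z_2).\ } \tag{3.1}
$$
It holds for arbitrary fitted values, so it also holds with all hats removed.

The completion makes $Z_j$ have conditional mean $m_j$ in both treatment arms. Also, $W_j$ contains the factors together with their measurements, so once the fits are fixed, both true and fitted nuisances are functions of $W_j$. Representation error then becomes part of the nuisance error.

## 4 Theoretical Analysis

Write $\|\cdot\|$ for the $L_2$ norm over a new unit, with all fitted functions held fixed. Conditions on fitted functions apply to each fold. The two regularity assumptions are those of BMG.

**Assumption 4.1.** For some $C<\infty$,
$$
\mathbb E[(Y-\mu_1)^2\mid A=1,\boldsymbol f]\le C,\qquad \mathbb E[(\mu_1-\mu_{10})^2\mid A=0,\boldsymbol f_X]\le C.
$$

**Assumption 4.2.** There is a map $\nu=(\nu_X,\nu_M)$ with a Lipschitz left inverse $\nu^{-1}$ such that $\|\hat{\boldsymbol f}-\nu(\boldsymbol f)\|=O_p(\delta_{n,f})$, where $\delta_{n,f}\to0$.

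In formulas about a generic $\eta\in\Xi$, the symbols $\boldsymbol f,\hat{\boldsymbol f},\nu$ stand for $\boldsymbol f_X,\hat{\boldsymbol f}_X,\nu_X$ when $\eta$ is $\pi_1$ or $\mu_{10}$.

**Theorem 4.3 (BMG, Theorem 4.3).** *In the model of Section 2, let Assumptions 2.1–2.3, 4.1 and 4.2 hold. Let the fitted nuisance functions be Lipschitz, and let $\pi_1,\hat\pi_1,\rho,\hat\rho$ take values in $[\kappa,1-\kappa]$ for a fixed $\kappa>0$. Suppose that*
$$
\|\hat\eta-\eta\circ\nu^{-1}\|_{L_2(P)}=O_p(\delta_{n,\eta}),\qquad \delta_{n,\eta}\to0,\qquad \eta\in\Xi, \tag{4.1}
$$
*and that*
$$
\begin{aligned}
\sqrt n\,(\delta_{n,\pi_1}+\delta_{n,\rho}+\delta_{n,f}+n^{-1/2})(\delta_{n,\mu_1}+\delta_{n,f}+n^{-1/2})&\to0,\\
\sqrt n\,(\delta_{n,\pi_1}+\delta_{n,f}+n^{-1/2})(\delta_{n,\mu_{10}}+\delta_{n,f}+n^{-1/2})&\to0.
\end{aligned} \tag{4.2}
$$
*Then $\sqrt n(\hat\theta_0^{\rm IF}-\theta_0)\Rightarrow\mathcal N(0,\sigma^2_{\rm eff})$. Condition (4.2) holds in particular when all five rates are $o(n^{-1/4})$.*

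**Remark 4.4 (Reading the hypotheses).** The Lipschitz constants are understood to be bounded in probability, and the norm in (4.1) is taken under the law of $\nu(\boldsymbol f)$. The proof in BMG instead evaluates this norm at $\hat{\boldsymbol f}$ and invokes Lipschitz continuity of the true nuisances. Our proof covers both readings.

**Remark 4.5 (The measurement model).** BMG express (2.1) through their graph rather than a numbered assumption, and they rely on it when they condition on the measurement errors. The theorem is false if the errors are merely centered.

For an example, let $\boldsymbol f_X,\boldsymbol f_M,\epsilon$ be independent standard normal scalars and let $A$ be an independent fair coin. Set $\boldsymbol f_M^{(a)}=\boldsymbol f_M$ and $Y^{(a,v)}=\boldsymbol f_X+\epsilon$, with $X=\boldsymbol f_X+n^{-1/3}(2A-1)$ and $M=\boldsymbol f_M$. Use identity encoders and the exact nuisance functions. All numbered assumptions and the other conditions of Theorem 4.3 hold with every rate equal to $n^{-1/3}$. However, $\hat\varphi-\varphi=(1-2A)(X-\boldsymbol f_X)=-n^{-1/3}$, so the scaled error diverges.

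The theorem follows from a finite-sample inequality. For a given fold $k$, define
$$
e_\eta=\|\hat\eta(\hat{\boldsymbol f})-\eta(\boldsymbol f)\|,\qquad T_k=\frac1{\sqrt{n_k}}\sum_{i\in\mathcal I_k}(\hat\varphi_i-\varphi_i).
$$

**Proposition 4.6.** *Suppose that (2.1) and Assumption 4.1 hold, and that $\pi_1,\hat\pi_1,\rho,\hat\rho\in[\kappa,1-\kappa]$. Then, for a constant $K$ depending only on $\kappa$ and $C$,*
$$
\mathbb E[T_k^2\mid\mathcal D_k]^{1/2}\le B_k:=K\Big\{\sum_{\eta\in\Xi}e_\eta+\sqrt{n_k}\,\big(e_{\pi_1}e_{\mu_{10}}+e_\rho e_{\mu_1}\big)\Big\}. \tag{4.3}
$$

The normal limit needs only $B_k=o_p(1)$. In particular, it does not need $\sqrt n\,\delta_{n,\pi_1}\delta_{n,\mu_1}\to0$, which is part of (4.2). For example, the rates $\delta_{n,\pi_1}=\delta_{n,\mu_1}=n^{-1/5}$ and $\delta_{n,\rho}=\delta_{n,\mu_{10}}=\delta_{n,f}=n^{-1/3}$ violate (4.2) but give $B_k=o_p(1)$.

## 5 Conclusion

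After its two responses are completed, the mediation score depends on the fitted nuisances only through two residual products. The asymptotic normality of MediEncoder therefore reduces to a one-stage inequality used twice.

**Limitations and future work.** Like the original theorem, our result takes the factor and nuisance rates as hypotheses. It does not show that a particular autoencoder attains them. The weaker rate condition may bring little practical gain when $\hat\mu_{10}$ is fitted to $\hat\mu_1$ and inherits its error. It would be useful to find a similar identity for models with treatment-induced confounding.

## Appendix A. Related Work

**Residual products.** The augmented inverse probability weighted score for a treated mean (Robins et al., 1994) can be written as $Y^{(1)}+(A-\hat\pi)(Y^{(1)}-\hat m)/\hat\pi$. Lunceford and Davidian (2004) use this form to explain double robustness, and it is the model for (3.1). Products of residuals also underlie the tests of Shah and Peters (2020) and Scheidegger et al. (2022). Lemma B.1 is a version of that standard calculation, combined with conditioning on the training folds as in Chernozhukov et al. (2018). Our contribution is the choice of $Z_1$ and $Z_2$, which reduces the whole mediation theorem to this calculation.

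**Nested functionals.** Let $w_1$ and $w_2$ be the two weights in (2.2), and let $\Delta$ denote fitted minus true. The approach of Chernozhukov et al. (2026) first identifies $(w_1,w_2)$ as recursive Riesz representers. Their Lemma 1 then gives the bias as
$$
\mathbb E[\Delta w_1(\Delta\mu_1-\Delta\mu_{10})]-\mathbb E[\Delta w_2\,\Delta\mu_1].
$$
Here the error in $\mu_1$ appears at both stages, which leads to three product conditions. The mean-square error of the score must then be bounded as well. That theory is much more general than ours, but for this theorem its recursion is unnecessary. Identity (3.1) needs no integration, and the single line (C.1) supplies both the bias and the mean-square bound.

Zhou (2022) derives rate conditions for several ordered mediators. Liu et al. (2024) and Qi and Zhang (2026) study related robustness properties, and we claim no priority for two-product conditions with observed covariates. Grouping regression errors by differences of adjacent weights is also known. It occurs in the remainders $R_2$ and $R_4$ of BMG and in Appendix A.8 of *Balancing Weights for Causal Mediation Analysis* (2025).

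**Learned representations.** Aradillas Fernández et al. (2026) and Cao (2026) introduce a target specific to the representation and separately study its distance from the causal target. Like BMG, we compare directly with the latent score. One detail differs. BMG condition on $\boldsymbol f_M$ when treating their terms $T_4$ and $T_5$, but the relevant residuals need not be centered given $\boldsymbol f_M$. For instance, $\mathbb E[A-\pi_1\mid\boldsymbol f]=\rho-\pi_1$. Our smaller conditioning variable $W_1$ avoids this problem.

## Appendix B. Proof of Theorem 4.3 and Proposition 4.6

Fix a fold $k$ and condition on $\mathcal D_k$. The fitted functions are then deterministic, and the units in $\mathcal I_k$ remain independent with their original law.

**Decomposition of the score.** We check (3.1) in each arm.

- If $A=1$, then $\hat U_1=1$, so $Z_1$ cancels. Since $Z_2=Y$, the right side is $\hat\mu_{10}+\frac{1-\hat\rho}{\hat\rho(1-\hat\pi_1)}(Y-\hat\mu_1)=\hat\varphi$.
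- If $A=0$, then $\hat U_2=1/(1-\hat\pi_1)$ and $\hat U_1=1-\hat U_2$, so the common value $Z_1=Z_2$ cancels. The right side is $\hat\mu_{10}+\frac{\hat\mu_1-\hat\mu_{10}}{1-\hat\pi_1}=\hat\varphi$.

Subtracting the same identity without hats gives
$$
\hat\varphi-\varphi=\sum_{j=1}^2\big\{\hat U_j(\hat m_j-Z_j)-U_j(m_j-Z_j)\big\}. \tag{B.1}
$$

**Analysis of the two products.** We have $Z_1-m_1=(1-A)(\mu_1-\mu_{10})$ and $Z_2-m_2=A(Y-\mu_1)$. For $j=1,2$,
$$
\mathbb E[A\mid W_j]=p_j,\qquad \mathbb E[Z_j-m_j\mid A,W_j]=0,\qquad \mathbb E[(Z_j-m_j)^2\mid A,W_j]\le C. \tag{B.2}
$$
Indeed, (2.1) allows the measurements to be deleted from each conditioning. What remains is the definition of the nuisances together with Assumption 4.1.

Moreover, $|c_j|,|\hat c_j|\le\kappa^{-2}$. For each value of $A$, the weight $U_j$ is a smooth function of $(\pi_1,\rho)\in[\kappa,1-\kappa]^2$, so $\|\hat U_j-U_j\|\le K_\kappa(e_{\pi_1}+e_\rho)$ for a constant $K_\kappa$. Apply Lemma B.1 below to each summand of (B.1), with $N=n_k$, and add the two bounds. This gives (4.3), which is trivial if some $e_\eta$ is infinite, and proves Proposition 4.6.

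**Asymptotics.** Put $\bar\eta=\eta\circ\nu^{-1}$, so that $\eta(\boldsymbol f)=\bar\eta(\nu(\boldsymbol f))$. Since $\hat\eta$ is Lipschitz,
$$
e_\eta\le\|\hat\eta(\hat{\boldsymbol f})-\hat\eta(\nu(\boldsymbol f))\|+\|(\hat\eta-\bar\eta)(\nu(\boldsymbol f))\|=O_p(\delta_{n,f}+\delta_{n,\eta}).
$$
Under the second reading in Remark 4.4, insert $\bar\eta(\hat{\boldsymbol f})$ instead of $\hat\eta(\nu(\boldsymbol f))$ to get the same rate.

Hence (4.2) gives $B_k=o_p(1)$. By the conditional Markov inequality and bounded convergence, $\Pr(|T_k|>t)\le\mathbb E[\min(1,B_k^2/t^2)]\to0$ for every $t>0$. Summing over the four folds, which need not give independent $T_k$, we obtain
$$
\sqrt n(\hat\theta_0^{\rm IF}-\theta_0)-\frac1{\sqrt n}\sum_{i=1}^n(\varphi_i-\theta_0)=\sum_{k=1}^4\sqrt{\frac{n_k}{n}}\,T_k=o_p(1).
$$
By (B.2) and (3.1) without hats, $\mathbb E\varphi=\mathbb EZ_1=\mathbb E\mu_{10}=\theta_0$. The central limit theorem and Slutsky's theorem now give the limit $\mathcal N(0,\sigma^2_{\rm eff})$. Finally, if all five rates are $o(n^{-1/4})$, so is each bracket in (4.2), and (4.2) holds. $\square$

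**Lemma B.1.** *Let $A\in\{0,1\}$, $W$ and $Z$ be random, and let $p$ and $m$ be functions of $W$ satisfying (B.2) with the index omitted. Let $c,\hat c,\hat p,\hat m$ be fixed functions of $W$ with $|c|,|\hat c|\le b$, $0\le\hat p\le1$ and $\|\hat m-m\|<\infty$. Put*
$$
U=c(A-p),\qquad \hat U=\hat c(A-\hat p),\qquad D=\hat U(\hat m-Z)-U(m-Z).
$$
*Then independent copies $D_1,\dots,D_N$ of $D$ satisfy*
$$
\Big\{\mathbb E\Big(\frac1{\sqrt N}\sum_{i=1}^ND_i\Big)^2\Big\}^{1/2}\le b\|\hat m-m\|+\sqrt C\,\|\hat U-U\|+b\sqrt N\,\|\hat p-p\|\,\|\hat m-m\|.
$$

## Appendix C. Proof of Lemma B.1

The left side equals $\{\operatorname{Var}D+N(\mathbb ED)^2\}^{1/2}$, which is at most $\|D\|+\sqrt N\,|\mathbb ED|$. Write
$$
D=\hat U(\hat m-m)+(\hat U-U)(m-Z). \tag{C.1}
$$
Given $(A,W)$, the second term has mean zero and second moment at most $C(\hat U-U)^2$. In the first term, $|\hat U|\le b$ and $\mathbb E[\hat U\mid W]=\hat c(p-\hat p)$. The triangle and Cauchy–Schwarz inequalities therefore give
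$$
\|D\|\le b\|\hat m-m\|+\sqrt C\,\|\hat U-U\|,\qquad
|\mathbb ED|=\big|\mathbb E[\hat c(p-\hat p)(\hat m-m)]\big|\le b\|\hat p-p\|\,\|\hat m-m\|.
$$
Substituting these bounds proves the lemma. $\square$

## Appendix D. More on the Efficient Variance

The proof above is complete. Here we show that (3.1) also recovers the efficiency statement cited in Section 2.

Let $h(O)$ be bounded with mean zero, and let $dP_t=(1+th)\,dP$ for small $|t|$. A subscript $t$ marks quantities computed under $P_t$, and $\theta_t=\mathbb E_t\mu_{10,t}$. For an integrable $V$ and a $\sigma$-field $\mathcal G$,
$$
\mathbb E_t[V\mid\mathcal G]-\mathbb E[V\mid\mathcal G]=\frac{t\,\mathbb E\big[(V-\mathbb E[V\mid\mathcal G])\,h\mid\mathcal G\big]}{1+t\,\mathbb E[h\mid\mathcal G]}.
$$
By Assumption 4.1, it follows that $\pi_1$, $\rho$ and $\mu_1$ change by $O(|t|)$ uniformly. So does $\mu_{10}$: first replace $\mu_{1,t}$ by $\mu_1$ in its definition, and then use the display.

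Now apply (3.1) with the nuisances of $P_t$ as the true ones and those of $P$ as the fitted ones. Taking expectations as in Appendix C gives
$$
\mathbb E_t\varphi-\theta_t=\sum_{j=1}^2\mathbb E_t\big[c_j(p_{j,t}-p_j)(m_j-m_{j,t})\big]=O(t^2).
$$
Since $\mathbb E_t\varphi=\theta_0+t\,\mathbb E[(\varphi-\theta_0)h]$, the derivative of $\theta_t$ at $t=0$ is $\mathbb E[(\varphi-\theta_0)h]$. The scores $h$ are dense among the mean-zero functions in $L_2(P)$. Hence $\varphi-\theta_0$ is the efficient influence function, and $\sigma^2_{\rm eff}=\operatorname{Var}(\varphi)$.
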